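\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gG}{\gamma_G}
\newcommand{\gF}{\gamma_{F^*}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rank}{rank}

\title{The Cost of an Adjoint Mismatch beyond the Convergence Threshold of the Primal-Dual Douglas-Rachford Method}
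\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the adjoint of an operator $A$ is replaced by an approximation $V^*$, the primal-dual Douglas-Rachford method still converges linearly if the strong convexity constants satisfy $\gG\gF>\frac14\norm{A-V}^2$. We ask how many proximal steps a fixed point costs once this condition fails. The answer is governed by the number $\kappa$ of singular values of $tA-t^{-1}V$ above $2\sqrt{\gG\gF}$, minimized over $t>0$. For problems with bounded dual domain, a deflated Douglas-Rachford method reaches accuracy $\eps$ in $O(\log^2(1/\eps))$ steps if $\kappa=1$ and in $O(\eps^{1-\kappa}\log(1/\eps))$ steps if $\kappa\ge2$. Conversely, for every pair $(A,V)$ with $\kappa\ge9$, every randomized method needs $\Omega(\eps^{3-\kappa/2})$ steps, unless $V$ is a negative multiple of $A$. Two families of examples show that both exponents are attained up to additive constants.
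\end{abstract}

\section{Motivation}
Variational reconstruction leads to problems of the form
\[
\min_{x\in X}\ F(Ax)+G(x),
\]
with convex functions $F,G$ and a linear operator $A:X\to Y$. Primal-dual methods for this problem apply both $A$ and $A^*$. In tomography, the backprojection is often implemented separately and is the adjoint of a different operator $V$. The optimality system then turns into
\begin{equation}\label{eq:incl}
0\in\underbrace{\begin{pmatrix}\partial G&0\\0&\partial F^*\end{pmatrix}}_{\cA}u+\underbrace{\begin{pmatrix}0&V^*\\-A&0\end{pmatrix}}_{\cB}u,\qquad u=(x,y).
\end{equation}
Its solutions correspond to the fixed points of the primal-dual Douglas-Rachford method \cite{OV} with mismatched adjoint,
\begin{equation}\label{eq:dr}
\begin{split}
u^{l+1}&=J_{\tau\cA}(p^l),\\
v^{l+1}&=(I+\tau\cB)^{-1}(2u^{l+1}-p^l),\\
p^{l+1}&=p^l+\theta(v^{l+1}-u^{l+1}).
\end{split}
\end{equation}
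Let $G$ and $F^*$ be strongly convex with constants $\gG$ and $\gF$. Naldi and Schneppe \cite{NS} showed that \eqref{eq:incl} has a unique solution, to which \eqref{eq:dr} converges linearly for suitable $\tau$ and $\theta$, if
\begin{equation}\label{eq:ns}
\gG\gF>\tfrac14\norm{A-V}^2.
\end{equation}
Other analyses assume a stronger inequality \cite{LS}, compensate the mismatch by a shift or by strong monotonicity \cite{DHHR,CPR}, or require semimonotonicity \cite{PR}. These are sufficient conditions for particular iterations. They leave open whether some other method can still find a fixed point efficiently when \eqref{eq:ns} fails. Two consequences of our results show that the norm of $A-V$ does not decide this. In both, $\dom F^*$ is bounded, so that a fixed point exists.

\begin{example}
Suppose that the backprojection mishandles a single measurement. Then $A-V$ has rank one, and \eqref{eq:ns} may fail by any factor. Nevertheless, a fixed point can be computed to accuracy $\eps$ with $O(\log^2(1/\eps))$ proximal steps.
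\end{example}

\begin{example}\label{ex:rot}
Let $X=Y=\CC^{n/2}\cong\RR^n$ with $n\ge10$ even, $A=I$ and $V=e^{\ii\vartheta}I$. The angle $\vartheta\in(0,\pi)$ may be arbitrarily small. Under \eqref{eq:ns}, $O(\log(1/\eps))$ proximal steps suffice. As soon as $\gG\gF<\frac14\norm{A-V}^2$, every method needs $\Omega(\eps^{3-n/2})$ of them in the worst case.
\end{example}

We show that \eqref{eq:ns} belongs to a whole sequence of thresholds,
\begin{equation}\label{eq:rho}
\rho_j:=\tfrac14\inf_{t>0}s_j(tA-t^{-1}V)^2,\qquad \rho_1\ge\rho_2\ge\dots,
\end{equation}
where $s_j$ is the $j$-th largest singular value. Let $Q(\eps)$ be the number of proximal steps that the best method for the given pair $(A,V)$ needs in the worst case over $G$ and $F$. If $\rho_{\kappa+1}<\gG\gF<\rho_\kappa$ with $\kappa\ge9$, and $V$ is not a negative multiple of $A$, then
\begin{equation}\label{eq:main}
c\,\eps^{-(\lceil\kappa/2\rceil-3)}\ \le\ Q(\eps)\ \le\ C\,\eps^{-(\kappa-1)}\log(1/\eps)
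\end{equation}
for small $\eps$. The factor two between the exponents cannot be removed.

The closest earlier results come from game theory, since \eqref{eq:incl} describes the equilibria of a two-player game that is zero-sum if $V=A$. Bimatrix games whose payoff sum has fixed rank admit approximation schemes \cite{KT}. Games of rank one can be solved by a binary search over zero-sum games \cite{AGMSS}, while exact equilibria are PPAD-hard for constant rank \cite{Me}. Our upper bound combines this parametrization idea with weights as in Rosen \cite{Ro} and with divide and conquer for Brouwer fixed points \cite{HPV,CD}. Our lower bound builds on the path constructions of \cite{HPV,CT}; see \cite{BCCH} for a recent exponential bound in min-max optimization. In those lower bounds, the whole map or objective is chosen by the adversary. Here the coupling $(A,V)$ is prescribed, and only two strongly convex functions may be chosen. To our knowledge, neither bound in \eqref{eq:main} was known.

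Section~\ref{sec:fp} fixes the problem class and interprets the thresholds. The upper bound is proved in Section~\ref{sec:up} and the lower bound in Section~\ref{sec:low}. Section~\ref{sec:sharp} shows that both are sharp, and Section~\ref{sec:concl} lists what remains open.

\paragraph{Notation}
The spaces $X,Y$ are real Hilbert spaces of finite dimension, and $G,F^*$ are proper, convex and lower semicontinuous. We write $J_{\cA}=(I+\cA)^{-1}$ for the resolvent, $N_K$ for the normal cone of $K$, and $\Pi_U$ for the orthogonal projection onto a subspace $U$. Singular values beyond the rank are zero. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $A,V,\gG,\gF$, but not on $G$, $F$ or $\eps$.

\section{Fixed Point Properties}\label{sec:fp}
\subsection{Existence and Approximation}
Without \eqref{eq:ns}, the inclusion \eqref{eq:incl} may have no solution \cite[Sec.~2.1]{NS}. A bounded dual domain, as it arises for Huber functions $F$, removes this obstacle. Fix $A$, $V$ and $\gG,\gF>0$. Let $\cP$ be the class of pairs $(G,F^*)$ such that
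\begin{itemize}
\item $G$ is $\gG$-strongly convex and its minimizer lies in the closed unit ball,
\item $F^*$ is $\gF$-strongly convex and $\dom F^*$ lies in the closed unit ball.
\end{itemize}

\begin{lemma}\label{lem:exist}
For every $(G,F^*)\in\cP$, the inclusion \eqref{eq:incl} has a solution. All solutions satisfy $\norm y\le1$ and $\norm x\le1+\norm V/\gG$.
\end{lemma}
\begin{proof}
The gradients $\nabla G^*$ and $\nabla F$ are Lipschitz continuous with constants $1/\gG$ and $1/\gF$, and \eqref{eq:incl} is equivalent to
\begin{equation}\label{eq:Phi}
\Phi(x,y):=\bigl(x-\nabla G^*(-V^*y),\ y-\nabla F(Ax)\bigr)=0.
\end{equation}
The map $y\mapsto\nabla F(A\nabla G^*(-V^*y))$ sends the unit ball into itself, so Brouwer's theorem applies. The bound on $x$ follows from $\norm{\nabla G^*(0)}\le1$.
\end{proof}

We call $u$ an \emph{$\eps$-solution} if $\dist(0,\cA u+\cB u)\le\eps$. This matches the usual stopping rule for \eqref{eq:dr}, because
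\[
\tau^{-1}(I+\tau\cB)(u^{l+1}-v^{l+1})\in\cA u^{l+1}+\cB u^{l+1}.
\]
A \emph{method} knows $A,V,\gG,\gF$ and may perform any computation with them at no cost. It accesses $G$ and $F^*$ through \emph{queries}, each of which returns $\prox_{\sigma G}(p)$ or $\prox_{\sigma F^*}(q)$ for a point and a step size $\sigma>0$ of its choice. We define $Q(\eps)$ as the infimum, over all randomized methods that return an $\eps$-solution for every pair in $\cP$, of the worst-case expected number of queries. All our upper bounds are achieved by deterministic methods.

\subsection{The Mismatch Thresholds}
The parameter $t$ in \eqref{eq:rho} reflects a symmetry. The substitution
\begin{equation}\label{eq:scale}
(G,F^*,A,V)\ \mapsto\ (t^{-1}G,\ tF^*,\ tA,\ t^{-1}V)
\end{equation}
multiplies the two rows of \eqref{eq:incl} by $t^{-1}$ and $t$. It preserves the solutions, the available queries and the product $\gG\gF$, and it changes residuals by a bounded factor.

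The thresholds count the directions in which monotonicity can fail for every such weighting. To state this, we use two quadratic forms on $X\times Y$,
\[
H_0(x,y)=-\scp{Vx}{y}-\gG\norm x^2,\qquad H_1(x,y)=\scp{Ax}{y}-\gF\norm y^2.
\]

\begin{lemma}\label{lem:inertia}
If $\gG\gF<\rho_k$, then $(1-s)H_0+sH_1$ has at least $k$ positive eigenvalues for every $s\in[0,1]$.
\end{lemma}
\begin{proof}
For $0<s<1$, the form is a positive multiple of
\[
t^{-1}H_0+tH_1=\scp{(tA-t^{-1}V)x}{y}-t^{-1}\gG\norm x^2-t\gF\norm y^2
\]
for some $t>0$. By the singular value decomposition, it has one positive eigenvalue for each $j$ with $s_j(tA-t^{-1}V)^2>4\gG\gF$. In the same way, $H_1$ has $\rank A$ and $H_0$ has $\rank V$ positive eigenvalues. If $\rank A<k$, then $s_k(tA-t^{-1}V)\le\norm V/t$ for all $t$, which contradicts $\rho_k>0$. The argument for $V$ is the same.
\end{proof}

\section{The Deflated Primal-Dual Douglas-Rachford Method}\label{sec:up}
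Assume that $\gG\gF>\rho_{k+1}$ with $k\le\min\{\dim X,\dim Y\}$. After the substitution \eqref{eq:scale}, we have $\gG\gF>\frac14s_{k+1}(A-V)^2$. Take a singular value decomposition $V-A=\sum_js_j\eta_j\xi_j^*$ and remove its $k$ leading terms:
\[
V_0=V-\sum_{j\le k}s_j\eta_j\xi_j^*,\qquad b(z)=\Bigl(\sum_{j\le k}s_jz_j\xi_j,\ 0\Bigr),\qquad \ell(x,y)=(\scp{\eta_j}{y})_{j\le k}.
\]
As in the adapted method of \cite[Sec.~3]{NS}, we move the strong convexity into the linear part and set
\[
\tilde\cA=\begin{pmatrix}\partial G-\gG I&0\\0&\partial F^*-\gF I\end{pmatrix},\qquad
\tilde\cB=\begin{pmatrix}\gG I&V_0^*\\-A&\gF I\end{pmatrix}.
\]
Then $\cA+\cB=\tilde\cA+\tilde\cB+b\circ\ell$, and $\tilde\cA$ is maximally monotone. Since $\norm{A-V_0}^2<4\gG\gF$, there is $\beta>0$ with $\scp{\tilde\cB u}{u}\ge\beta\norm u^2$. Hence, for each $z\in\RR^k$, the inclusion
\begin{equation}\label{eq:inner}
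0\in\tilde\cA u+\tilde\cB u+b(z)
\end{equation}
has a unique solution $u(z)$, which is Lipschitz continuous in $z$ with constant $s_1/\beta$. It solves \eqref{eq:incl} if $z=\ell(u(z))$. We compute $u(z)$ by
\begin{equation}\label{eq:defl}
\begin{split}
u^{l+1}&=J_{\tau\tilde\cA}(p^l),\\
v^{l+1}&=(I+\tau\tilde\cB)^{-1}\bigl(2u^{l+1}-p^l-\tau b(z)\bigr),\\
p^{l+1}&=p^l+\theta(v^{l+1}-u^{l+1}),
\end{split}
\end{equation}
with $p^0=0$ and fixed $\theta\in(0,2)$ and $0<\tau<1/\max\{\gG,\gF\}$. One iteration takes two queries, because $J_{\tau(\partial G-\gG I)}(p)=\prox_{\tau G/(1-\tau\gG)}(p/(1-\tau\gG))$, and likewise for $F^*$.

\begin{lemma}\label{lem:inner}
Let $z\in[-2,2]^k$ and $0<h\le\frac12$. After $O(\log(1/h))$ iterations, \eqref{eq:defl} yields a point $\tilde u(z)$ that lies within distance $h$ of $u(z)$ and has residual at most $h$ in \eqref{eq:inner}.
\end{lemma}
\begin{proof}
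We follow Lions and Mercier \cite{LM}. We have
\[
\norm{(I-\tau\tilde\cB)v}^2\le\norm{(I+\tau\tilde\cB)v}^2-4\tau\beta\norm v^2,
\]
so the reflected resolvent of $\tau(\tilde\cB+b(z))$ is a contraction. That of $\tau\tilde\cA$ is nonexpansive. Thus $p^l\mapsto p^{l+1}$ is a contraction whose factor is independent of $G,F,z$. Its fixed point is $\hat p=u(z)-\tau(\tilde\cB u(z)+b(z))$, and it is uniformly bounded by the argument of Lemma~\ref{lem:exist}. Both $u^{l+1}-u(z)$ and the residual $(p^l-u^{l+1})/\tau+\tilde\cB u^{l+1}+b(z)$ are uniformly Lipschitz functions of $p^l$ that vanish at $\hat p$.
\end{proof}

The deflated method combines \eqref{eq:defl} with a bisection in $z$.

\begin{theorem}\label{thm:upper}
If $\gG\gF>\rho_{k+1}$, and in particular if $\gG\gF>\frac14s_{k+1}(A-V)^2$, then
\[
Q(\eps)=\begin{cases}O(\log(1/\eps)),&k=0,\\ O(\log^2(1/\eps)),&k=1,\\ O(\eps^{1-k}\log(1/\eps)),&k\ge2.\end{cases}
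\]
\end{theorem}
\begin{proof}
For $k=0$ this is Lemma~\ref{lem:inner}. For $k\ge1$, cover $[-2,2]^k$ by a triangulated dyadic grid of mesh $h$. Let $\Psi$ be the piecewise linear map with the values $\ell(\tilde u(z))$ at the grid points. The dual part of $\tilde u(z)$ lies in $\dom F^*$, so $\Psi$ takes values in $[-1,1]^k$. Therefore $I-\Psi$ has Brouwer degree one on $[-2,2]^k$.

Evaluate $\Psi$ at the grid points on the boundary. Then repeatedly halve a longest side of the current box and evaluate $\Psi$ at the grid points of the cut. If $I-\Psi$ vanishes somewhere on the cut, stop. Otherwise the known boundary values determine the degrees of both halves, and we keep a half with nonzero degree. This locates a grid cell that contains a fixed point of $\Psi$. It takes $O(\log(1/h))$ evaluations if $k=1$. If $k\ge2$, the cuts shrink geometrically and it takes $O(h^{1-k})$ evaluations.

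The values of $\Psi$ on a cell differ by $O(h)$, by Lemma~\ref{lem:inner} and the Lipschitz continuity of $u(\cdot)$. So any vertex $z$ of the final cell satisfies $\norm{z-\ell(\tilde u(z))}=O(h)$. The residual of $\tilde u(z)$ in \eqref{eq:incl} is then at most $h+s_1\norm{z-\ell(\tilde u(z))}=O(h)$. It remains to take $h$ proportional to $\eps$.
\end{proof}

\section{A Lower Bound for Arbitrary Methods}\label{sec:low}
We first choose a quadratic $G$ that reduces \eqref{eq:incl} to a gradient field plus a rotation in one plane. We then hide a long path in such a field. Finally, we show that a query reveals only a bounded part of the path.

\subsection{Reduction to a Plane Rotation}
We need two facts from linear algebra. The first is an S-lemma for subspaces, related to results on higher rank numerical ranges \cite{LiSze}.

\begin{lemma}\label{lem:S}
Let $H_0,H_1$ be real symmetric matrices such that $H_s=(1-s)H_0+sH_1$ has at least $k$ positive eigenvalues for every $s\in[0,1]$. Then both are positive definite on a common subspace of dimension $k$.
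\end{lemma}
\begin{proof}
By compactness, the hypothesis survives small perturbations. Subtract a small multiple of $I$ from both matrices and add a still smaller generic perturbation. This decreases both forms. So we may assume that $H_0,H_1$ are invertible and that $H_0^{-1}H_1$ has simple eigenvalues. The space then splits into lines for the real eigenvalues and planes for the conjugate pairs. These are mutually orthogonal for both forms.

Consider a plane, with $H_1e=\lambda H_0e$ and $\lambda\notin\RR$. Then $\bar e^TH_0e=0$ and $\alpha:=e^TH_0e\ne0$. For $\zeta\in\CC$, the value of $H_s$ at $\operatorname{Re}(\zeta e)$ is $\frac12\operatorname{Re}((1-s+s\lambda)\alpha\zeta^2)$. So the plane contributes exactly one positive eigenvalue for each $s$, and it contains a vector on which $H_0$ and $H_1$ are both positive. Select such a vector from each plane and from each line that has one. Suppose that $k'>0$ vectors are still missing.

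On each remaining line, $H_s$ is either negative for all $s\in[0,1]$, or it rises or falls through zero at some time in $(0,1)$. For every $s$, it is positive on at least $k'$ of these lines. In particular, there are at least $k'$ rising and $k'$ falling lines. Let $r_1<\dots<r_{k'}$ be the first $k'$ rising times and $f_1<\dots<f_{k'}$ the last $k'$ falling times. If $r_j\ge f_j$, then at most $(j-1)+(k'-j)$ of the lines are positive at $s=r_j$, which is impossible. Hence $r_j<f_j$.

On the two lines with index $j$, choose vectors with the values $s-r_j$ and $f_j-s$. Their sum has the value $f_j-r_j>0$ for all $s$. We now have $k$ vectors that are positive and mutually orthogonal for both forms.
\end{proof}

The second fact rests on the isotropy of Krylov spaces of skew-Hamiltonian matrices \cite{MW}.

\begin{lemma}\label{lem:skew}
Two skew-symmetric forms $\Omega_0,\Omega_1$ on $\RR^k$ vanish on a common subspace of dimension $\lceil k/2\rceil$.
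\end{lemma}
\begin{proof}
We use induction on $k$. It suffices to find a subspace $U\ne\{0\}$ on which both forms vanish and whose joint orthogonal space $U'$ has codimension at most $\dim U$. Indeed, both forms descend to $U'/U$, which has dimension at least $k-2\dim U$.

If $\Omega_0$ is singular, take a line in its kernel. Otherwise let $W=\Omega_0^{-1}\Omega_1$ and $U=\operatorname{span}\{W^jv:j\ge0\}$ for some $v\ne0$. Since $W^T\Omega_0=\Omega_0W$, all matrices $\Omega_0W^j$ are skew-symmetric, and both forms vanish on $U$. Since $\Omega_1U\subset\Omega_0U$, the codimension of $U'$ is $\dim U$.
\end{proof}

Call a self-adjoint operator $P$ on $X$ \emph{admissible} if $0\le P\le\gG^{-1}I$. Then $G^*=\frac12\scp{P\cdot}{\cdot}$ defines a $\gG$-strongly convex $G$ with minimizer $0$. For this $G$, the inclusion \eqref{eq:incl} reduces to $-APV^*y\in\partial F^*(y)$. We therefore consider the bilinear form
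\[
b_P(y,y')=-\scp{PV^*y}{A^*y'}.
\]
Without a mismatch it is negative semidefinite.

\begin{definition}
A subspace $Y_0\subset Y$ is \emph{reversing} if, for some admissible $P$, the form $b_P$ is symmetric on $Y_0$ and $b_P(y,y)>\gF\norm y^2$ for all $y\in Y_0\setminus\{0\}$.
\end{definition}

\begin{lemma}\label{lem:rev}
If $\gG\gF<\rho_k$, there is a reversing subspace of dimension $\lceil k/2\rceil$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:inertia}, \ref{lem:S} and \ref{lem:skew}, there is a subspace $L\subset X\times Y$ of dimension $\lceil k/2\rceil$ on which $H_0$ and $H_1$ are positive definite and
\[
\scp{Ax}{y'}=\scp{Ax'}{y},\qquad\scp{Vx}{y'}=\scp{Vx'}{y}\qquad\text{for all }(x,y),(x',y')\in L.
\]
Nonzero elements of $L$ satisfy $\scp{Ax}{y}>0$. So $L$ is the graph of a linear bijection $x\mapsto y$ between subspaces $X_0$ and $Y_0$. The operator $Tx=-\Pi_{X_0}V^*y$ on $X_0$ is self-adjoint, and $T>\gG I$ because $H_0$ is positive. Thus $P=T^{-1}\Pi_{X_0}$ is admissible and $-PV^*y=x$ on $L$. It follows that $b_P(y,y')=\scp{Ax}{y'}$ is symmetric on $Y_0$. The positivity of $H_1$ gives the required inequality.
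\end{proof}

Next we break the symmetry in exactly one plane. We identify $\RR^m$ with $\CC\times\RR^{m-2}$ and write $\cR(z,w)=(\ii z,0)$.

\begin{lemma}\label{lem:rot}
Suppose that there is a reversing subspace of dimension $m\ge2$ and that $V$ is not a negative multiple of $A$. Then there is $\mu>0$ with the following property. For some arbitrarily small $\omega>0$, there are an admissible $P$ and an $m$-dimensional subspace $Y_1\subset Y$ such that, in a suitable orthonormal basis of $Y_1$,
\[
-\Pi_{Y_1}APV^*|_{Y_1}=S+\omega\cR,\qquad S=S^*\ge(\gF+\mu)I.
\]
\end{lemma}
\begin{proof}
Let $Y_0$ be reversing for $P$, and choose $\mu$ with $b_P(y,y)\ge(\gF+2\mu)\norm y^2$ on $Y_0$. By continuity, it suffices to find arbitrarily small perturbations of $(P,Y_0)$ for which the skew part of the form has rank two. This holds if the form is nonsymmetric and differs from a symmetric form by one of rank one.

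Suppose first that $\scp{V^*y}{\xi}\scp{A^*y'}{\xi}$ is nonsymmetric on $Y_0$ for some unit vector $\xi$. Then we replace $P$ by $(1-\delta)P+\delta\gG^{-1}\xi\xi^*$ with small $\delta>0$.

Otherwise, for all $y,y'\in Y_0$, we have the identity of polynomials in $\xi$
\[
\scp{V^*y}{\xi}\scp{A^*y'}{\xi}=\scp{V^*y'}{\xi}\scp{A^*y}{\xi}.
\]
The operator $A^*$ is injective on $Y_0$ because $b_P$ is definite there. For independent $y,y'$, unique factorization therefore gives $V^*y=-cA^*y$ for some $c\in\RR$. Cancelling $\scp{A^*y}{\xi}$ shows that $D=V^*+cA^*$ vanishes on all of $Y_0$. Moreover $c>0$, since $b_P(y,y)>0$.

By assumption $D\ne0$, so there is $\bar y\perp Y_0$ with $D\bar y\ne0$. Let $y_1,\dots,y_m$ be a basis of $Y_0$. The admissible operators form a convex set with nonempty interior among the self-adjoint ones. After an arbitrarily small change of $P$, we thus have $\scp{PD\bar y}{A^*y_2}\ne0$. Let $Y_1$ be spanned by $y_1+\delta\bar y,y_2,\dots,y_m$ with small $\delta>0$. In
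\[
b_P(y,y')=c\scp{PA^*y}{A^*y'}-\scp{PDy}{A^*y'},
\]
the first term is symmetric and the second has rank one on $Y_1$. The second term is nonzero at $(y_1+\delta\bar y,y_2)$ and zero at $(y_2,y_1+\delta\bar y)$.
\end{proof}

\subsection{Hiding a Path}
A \emph{path graph} $\Gamma$ on the grid $\{2,\dots,M+1\}^d$ is a vertex-disjoint union of one directed path, directed cycles of length greater than two, and isolated vertices. Its edges join grid neighbors. The path starts at a known vertex $a$ with $a_d=2$. A \emph{vertex query} returns the predecessor and the successor of a vertex, if they exist.

\begin{proposition}[{Chen and Teng \cite[Th.~2.6 and Th.~3.1]{CT}}]\label{prop:ct}
For $d\ge2$ there is $c_d>0$ such that, for all large $M$, every randomized algorithm that finds the end of the path needs at least $c_dM^{d-1}$ vertex queries in expectation on some path graph.
\end{proposition}

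Following Hirsch, Papadimitriou and Vavasis \cite{HPV}, we surround the path by a tube with several layers. The additional point is that the field can be given the Clebsch form $\nabla\varphi+h\nabla t$, and that one plane rotation generates the term $h\nabla t$.

\begin{lemma}\label{lem:tube}
For $d\ge3$ there are $c_0,C_0>0$ with the following property. For each $M$ there is a convex body $K\subset\CC\times\RR^d$ in the ball of radius $C_0M$ about $0$, and for each path graph $\Gamma$ there is a smooth function $f$ on $\CC\times\RR^d$, such that:
\begin{enumerate}
\item[(i)] $\norm{\nabla f}\le C_0$ and $\norm{\nabla^2f}\le C_0$ on $K$.
\item[(ii)] Near $(z,w)$, the function $f$ is determined by $a$ and by the vertex queries within distance $2$ of $w$.
\item[(iii)] If $(z,w)\in K$ and $\dist\bigl(0,(\nabla f-\cR+N_K)(z,w)\bigr)<c_0$, then $w$ lies within distance $1$ of the end of the path.
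\end{enumerate}
\end{lemma}
\begin{proof}
All constants in this proof depend only on $d$.

\emph{Step 1: the tube.} Prepend to the path the polygon through $-3e_1$, $a_1e_1$, $a_1e_1+a_2e_2,\dots,a$. It meets the grid only at $a$. Parametrize the extended path at unit speed by $t\in(-3,T)$, and the cycles periodically, so that lattice points are visited at integer times. Round each corner by convolution with a fixed even mollifier supported in $[-\frac14,\frac14]$. This gives disjoint smooth curves $c(t)$ with $1/\sqrt2\le\norm{c'}\le1$. On the path, $c(t)=te_1$ for $t\le\frac74$.

In the unit cube around a lattice point, the curve is a translate of one of finitely many arcs, and it crosses the faces orthogonally at their centers. Hence there is a constant $r_0\in(0,\frac1{24}]$ such that
\[
w=c(t)+\nu,\qquad\nu\perp c'(t),\qquad r:=\norm\nu<6r_0,
\]
defines smooth coordinates $t(w),\nu(w)$ on an open tube, with uniformly bounded first and second derivatives. On a cycle, $t$ is defined up to an integer. Differentiating $\scp{w-c(t)}{c'(t)}=0$ gives $\nabla t=c'/(\norm{c'}^2-\scp{\nu}{c''})$. For small $r_0$, this is a positive multiple of $c'$ with $\norm{\nabla t}\ge\frac12$.

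\emph{Step 2: the function.} Fix smooth cutoffs with values in $[0,1]$ such that
\begin{align*}
\alpha_-(r)&=1\text{ for }r\le r_0,&\alpha_-(r)&=0\text{ for }r\ge2r_0,\\
\alpha_+(r)&=1\text{ for }r\in[3r_0,4r_0],&\alpha_+(r)&=0\text{ for }r\notin(2r_0,5r_0),\\
\psi(r)&=1\text{ for }r\le3r_0,&\psi(r)&=0\text{ for }r\ge4r_0,\\
\chi(t)&=1\text{ for }t\in[-1,T-\tfrac12],&\chi(t)&=0\text{ for }t\notin(-2,T-\tfrac14).
\end{align*}
The two transitions of $\chi$ have fixed shapes, and $\chi=1$ on cycles. Let $\varphi_0(w)=\sum_j\bigl((1+w_j^2)^{1/2}-1\bigr)$. Then
\begin{equation}\label{eq:radial}
\scp{\nabla\varphi_0(w)}{w/\norm w}\ge\frac{\norm w}{(1+\norm w^2)^{1/2}}\ge\frac{r_0}2\qquad\text{if }\norm w\ge r_0.
\end{equation}
In the tube, define
\begin{align*}
\varphi(w)&=\varphi_0(w)+\chi(t)\psi(r)\bigl[\varphi_0(c(t))+\varphi_0(\nu)-\varphi_0(w)\bigr],\\
Z(w)&=\Lambda\chi(t)\bigl(\alpha_+(r)e^{-2\pi\ii t}+\alpha_-(r)e^{2\pi\ii t}\bigr).
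\end{align*}
Outside the tube, put $\varphi=\varphi_0$ and $Z=0$. Both functions are smooth. The bracket and its first two derivatives are uniformly bounded, and hence so are $\nabla\varphi$ and $\nabla^2\varphi$. Fix the constant $\Lambda>0$ so that $\pi\Lambda^2\ge1+\norm{\nabla\varphi}$ everywhere, and set
\[
f(z,w)=\varphi(w)+\scp{\ii Z(w)}{z},\qquad K=\{|z|\le\Lambda+1\}\times\{\norm w\le\sqrt d\,(M+5)\}.
\]
Then (i) holds. So does (ii), because $t$ is locally known up to an integer, and $\chi\ne1$ only on the prepended polygon and next to the end vertex.

We have
\[
(\nabla f-\cR)(z,w)=\bigl(\ii(Z(w)-z),\ \nabla_wf(z,w)\bigr).
\]
Since $\scp{\ii\partial_jZ}{Z}=-\operatorname{Im}(\bar Z\partial_jZ)$ and $\alpha_+\alpha_-=0$, the second component at $z=Z(w)$ equals
\[
g(w)=\nabla\varphi+h\nabla t,\qquad h=2\pi\Lambda^2\chi^2(\alpha_+^2-\alpha_-^2).
\]

\emph{Step 3: $\norm{g}\ge r_0/2$, except in the tube of the path for $t>T-\frac12$.} Outside the tube we have $\norm w\ge6r_0$, and \eqref{eq:radial} applies. Inside the tube, the choice of $\Lambda$ gives
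\begin{equation}\label{eq:big}
\norm g\ge1\qquad\text{if }\chi(t)=1\text{ and }r\in[0,r_0]\cup[3r_0,4r_0].
\end{equation}

Consider the part $t\le\frac32$ of the path. The bracket vanishes there, so $g=\nabla\varphi_0(w)+he_1$. If $r\ge r_0$, then $\scp{g}{\nu/r}=\scp{\nabla\varphi_0(\nu)}{\nu/r}\ge r_0/2$. If $r<r_0$ and $t\ge-1$, then \eqref{eq:big} applies. If $r<r_0$ and $t<-1$, then $h\le0$ and $g_1\le-1/\sqrt2$.

On the cycles, and on the path for $\frac32<t\le T-\frac12$, we have $\chi=1$. By \eqref{eq:big}, two layers remain.
\begin{itemize}
\item For $r_0<r<3r_0$ we have $\varphi=\varphi_0(c(t))+\varphi_0(\nu)$. Since $t$ is constant along the normal ray, again $\scp{g}{\nu/r}=\scp{\nabla\varphi_0(\nu)}{\nu/r}\ge r_0/2$.
\item For $r>4r_0$ we have $\varphi=\varphi_0$ and $h\ge0$. There is an index $j$ with $c_j(t)\ge\frac32$ and $c_j'(t)\ge0$. Before the curve enters the cube around $a$, take $j=1$. In the cube around a grid vertex at most two coordinates vary, and since $d\ge3$ we can take a third one. Then $w_j\ge1$ and $g_j\ge1/\sqrt2$.
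\end{itemize}

\emph{Step 4: proof of (iii).} Elements of $N_K(z,w)$ have the form $(\lambda z,\lambda'w)$ with $\lambda,\lambda'\ge0$. If $|z|=\Lambda+1$, the inner product of $\ii(Z-z)+\lambda z$ with $\ii z/|z|$ is at most $|Z|-|z|\le-1$. If $\norm w=\sqrt d\,(M+5)$, then $w$ lies outside the closure of the tube, and $\norm{\nabla\varphi_0(w)+\lambda'w}\ge r_0/2$ by \eqref{eq:radial}.

For $c_0\le r_0/2$, a point as in (iii) is therefore interior to $K$. It satisfies $|z-Z(w)|<c_0$, and so $\norm{g(w)}\le c_0(1+\sup\norm{DZ})$. For small $c_0$, Step 3 places $w$ in the tube of the path with $t>T-\frac12$. Such points lie within distance $1$ of the end vertex.
\end{proof}

\subsection{Counting Queries}

\begin{proposition}\label{prop:lower}
Suppose that there is a reversing subspace of dimension $m\ge5$ and that $V$ is not a negative multiple of $A$. Then $Q(\eps)=\Omega(\eps^{3-m})$.
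\end{proposition}
\begin{proof}
Let $d=m-2$, and take $c_0,C_0$ from Lemma~\ref{lem:tube}. Fix $P,Y_1,S,\omega$ as in Lemma~\ref{lem:rot} with $\omega C_0\le\mu$, and identify $Y_1$ with $\CC\times\RR^d$. Given a path graph, put $R=C_0M$, $G^*=\frac12\scp{P\cdot}{\cdot}$ and
\[
F^*(y)=\begin{cases}\frac12\scp{Sy}{y}+\omega R^{-2}f(Ry),&y\in R^{-1}K\subset Y_1,\\+\infty,&\text{otherwise.}\end{cases}
\]
By (i), $F^*$ is $\gF$-strongly convex. Hence $(G,F^*)\in\cP$.

Let $(x,y)$ be an $\eps$-solution. Then $\norm{x+PV^*y}\le\eps/\gG$, and so
\[
\dist\bigl(0,\partial F^*(y)+APV^*y\bigr)\le(1+\norm A/\gG)\,\eps.
\]
After projection onto $Y_1$, the terms $Sy$ cancel:
\[
\Pi_{Y_1}\bigl(\partial F^*(y)+APV^*y\bigr)=\omega R^{-1}(\nabla f-\cR+N_K)(Ry).
\]
Let $M$ be the largest integer with $(1+\norm A/\gG)\eps<\omega c_0/(C_0M)$, so that $M=\Omega(1/\eps)$. By (iii), the end of the path can be found from $y$ with $O(1)$ vertex queries.

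It remains to simulate the queries. Those to $G$ do not involve the graph. Let $y=\prox_{\sigma F^*}(q)$, and let $y^\circ$ be the proximal point obtained when $f$ is replaced by zero. The point $y^\circ$ does not depend on the graph. Comparing the two optimality conditions gives
\[
(\gF+\sigma^{-1})\norm{y-y^\circ}\le\omega R^{-1}\norm{\nabla f(Ry)}.
\]
Hence $\norm{Ry-Ry^\circ}\le\omega C_0/\gF$ for all $q$ and $\sigma$. By (ii), $O(1)$ vertex queries determine $f$ on this ball around $Ry^\circ$. Minimizing the proximal objective over the corresponding ball around $y^\circ$ yields $y$.

A method with $N$ expected queries thus finds the end of the path with $O(N+1)$ expected vertex queries. Proposition~\ref{prop:ct} gives $N=\Omega(M^{d-1})=\Omega(\eps^{3-m})$.
\end{proof}

Together with Lemma~\ref{lem:rev}, this proves the lower bound in \eqref{eq:main}.

\begin{theorem}\label{thm:lower}
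Let $\gG\gF<\rho_k$ with $k\ge9$, and suppose that $V$ is not a negative multiple of $A$. Then
\[
Q(\eps)=\Omega\bigl(\eps^{3-\lceil k/2\rceil}\bigr).
\]
\end{theorem}

By (ii), the bound persists if values and subgradients of $G$ and $F^*$ can be queried as well. In the hard instances, $G$ is a known quadratic on a subspace, and all fixed points lie in a ball of radius $O(\eps)$. For comparison, Theorem~\ref{thm:upper} with $V=A$ solves the same instances without mismatch in $O(\log(1/\eps))$ queries.

The excluded pairs do behave differently.

\begin{example}
Let $V=-cA\ne0$ with $c>0$. Then $Q(\eps)=O(\eps^{-2})$, however many thresholds exceed $\gG\gF$. Indeed, up to a scaling of its first row, \eqref{eq:incl} is the stationarity condition of
\[
E(x,y)=H(x,y)-\scp{Ax}{y},\qquad H(x,y)=c^{-1}G(x)+F^*(y).
\]
Apply the proximal gradient method with $\tau=1/(2\norm A)$ and $u^0=0$. Each step decreases $E$ by $\Omega(\norm{u^{l+1}-u^l}^2)$, and $u^{l+1}$ has residual $O(\norm{u^{l+1}-u^l})$. Both components of $u^1=\prox_{\tau H}(0)$ lie in the unit ball, and $-u^1/\tau\in\partial H(u^1)$. Strong convexity in $x$ and the bound $\norm y\le1$ therefore give $E(u^1)-\inf E=O(1)$. So one of the first $O(\eps^{-2})$ steps is short enough to certify an $\eps$-solution.
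\end{example}

\section{Sharpness of the Bounds}\label{sec:sharp}
\subsection{Generic Mismatch with Weak Regularization}
The upper exponent in \eqref{eq:main} is attained up to an additive constant for almost every pair of square matrices, however close to each other, once the regularization is weak.

\begin{theorem}\label{thm:generic}
Let $X=Y=\RR^n$ with $n\ge6$. Suppose that $A$ is invertible and that $A^{-1}V$ has $n$ distinct complex eigenvalues. If $\gG\gF$ is small enough, then
\[
Q(\eps)=\Omega(\eps^{4-n})\qquad\text{and}\qquad Q(\eps)=O(\eps^{1-n}\log(1/\eps)).
\]
\end{theorem}
\begin{proof}
The upper bound follows from $\rho_{n+1}=0$. The matrix $W=(A^{-1}V)^*$ has a real cyclic vector $p$. By pole placement \cite{Wo}, the characteristic polynomial of $W+pq^*$ can be prescribed through the choice of $q\in\RR^n$. So we can achieve $W+pq^*=-C^{-1}DC$ with $D=\operatorname{diag}(1,\dots,n)$ and a real invertible $C$.

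The operator $P=C^*C/(\gG\norm C^2)$ is admissible. On a hyperplane $Y_0$ with $A^*Y_0\perp q$, we obtain
\[
b_P(y,y')=\frac{\scp{DCA^*y}{CA^*y'}}{\gG\norm C^2}.
\]
Thus $Y_0$ is reversing for small $\gG\gF$. As $V$ is not a multiple of $A$, Proposition~\ref{prop:lower} applies with $m=n-1$.
\end{proof}

Since $\kappa\le n$, the exponent of these pairs is at least $\kappa-4$.

\subsection{Rotated Backprojections near the Threshold}
We return to Example~\ref{ex:rot} and put $\gamma_0=\sin(\vartheta/2)$. All singular values of $tA-t^{-1}V$ equal $(t^2+t^{-2}-2\cos\vartheta)^{1/2}$. Therefore
\[
\rho_1=\dots=\rho_n=\gamma_0^2=\tfrac14\norm{A-V}^2,
\]
and $\kappa$ jumps from $0$ to $n$ exactly at the threshold \eqref{eq:ns}. Just beyond it, the lower exponent in \eqref{eq:main} is the correct one.

\begin{theorem}\label{thm:rot}
For the pair in Example~\ref{ex:rot} there is $\gamma_1\in(0,\gamma_0)$ such that, whenever $\gG=\gF=\gamma\in[\gamma_1,\gamma_0)$,
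\[
Q(\eps)=\Omega(\eps^{3-n/2})\qquad\text{and}\qquad Q(\eps)=O(\eps^{-1-n/2}).
\]
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, let $\mathcal Z_h=\{u:\norm{\Phi(u)}\le h\}$ with $\Phi$ from \eqref{eq:Phi}. We show that these sets are almost flat at all scales well above $h$, and then cover them as in Mattila and Vuorinen \cite{MV}. Steps 1 and 2 use only strong convexity, not the normalizations in $\cP$.

\emph{Step 1: for $\gamma=\gamma_0$, the solutions lie in an affine space of dimension $n/2$.} We have $A-V=2\gamma_0U$ with the rotation $U=\sin(\vartheta/2)-\ii\cos(\vartheta/2)$, and hence
\[
\scp{(\cB+\gamma_0I)u}{u}=\gamma_0\norm{Ux-y}^2.
\]
So $\cA+\cB$ is maximally monotone and its zero set is convex. Moreover, differences of solutions satisfy $\Delta x=U^*\Delta y$. Let $Y_0$ be the span of these differences $\Delta y$.

On the convex set of dual solutions, $x\in\partial F^*(y)$ is an affine function of $y$. Thus $F^*$ is quadratic on the relative interior of this set, with Hessian form $\scp{U^*\Delta y}{\Delta y'}$. This form must be symmetric. As $\cos(\vartheta/2)\ne0$, we get $\ii Y_0\perp Y_0$ and $\dim Y_0\le n/2$.

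\emph{Step 2: flatness.} We claim that for each $\delta>0$ there is $\lambda\in(0,\gamma_0)$ with the following property. If $\gamma\in[\gamma_0-\lambda,\gamma_0]$, $r>0$ and $u_0\in\mathcal Z_{\lambda r}$, then $\mathcal Z_{\lambda r}\cap B(u_0,r)$ lies within distance $\delta r$ of an affine space of dimension $n/2$.

Suppose that there are counterexamples with $\lambda_j\to0$, and rescale each of them to $\Phi_j(u)=(\Phi(u_0+ru)-\Phi(u_0))/r$. These maps again have the form \eqref{eq:Phi}, with gradients of convex functions that vanish at $0$ and have Lipschitz constant $1/(\gamma_0-\lambda_j)$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a map $\Phi_\infty$ of the form \eqref{eq:Phi} with $\gamma=\gamma_0$. Along this subsequence, the sets $\{\norm{\Phi_j}\le2\lambda_j\}\cap B(0,1)$ eventually lie within distance $\delta$ of the zero set of $\Phi_\infty$. By Step 1, this is a contradiction.

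\emph{Step 3: covering.} By Lemma~\ref{lem:exist}, a fixed cube $\mathcal C$ contains the solutions for all pairs in $\cP$. Let $N(r)$ be the least number of balls of radius $r$ with centers in $\mathcal Z_h\cap\mathcal C$ that cover this set. Step 2 and a volume comparison give
\[
N(\delta r)\le C_n\delta^{-n/2}N(r)\qquad\text{for }r\ge h/\lambda,
\]
where $C_n\ge2$ depends only on $n$. Choose $\delta=1/C_n$ and $\gamma_1=\gamma_0-\lambda$. By iteration, $\mathcal Z_h\cap\mathcal C$ is covered by $O(h^{-1-n/2})$ balls of radius $h/\lambda$.

\emph{Step 4: the method.} For $u=(x,y)\in\mathcal C$, two queries give
\[
x'=\prox_{\sigma G}(-\sigma V^*y),\qquad y'=\prox_{\sigma F^*}(\sigma Ax).
\]
These points satisfy $\norm{x'}\le\norm{\nabla G^*(-V^*y)}=O(1)$, $\norm{y'}\le1$ and
\[
-V^*y-x'/\sigma\in\partial G(x'),\qquad Ax-y'/\sigma\in\partial F^*(y').
\]
Consequently $u-(x',y')=\Phi(u)+O(1/\sigma)$, and $(x',y')$ has residual $O(\norm{\Phi(u)}+1/\sigma)$ in \eqref{eq:incl}.

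Let $L$ be a Lipschitz constant for all maps $\Phi$, and subdivide $\mathcal C$ dyadically. For a cube of diameter $h$, compute $\Phi$ at its center with error at most $h$. Keep and subdivide the cube only if the result has norm at most $(L+1)h$. Cubes that contain a solution are always kept. The centers of kept cubes lie in $\mathcal Z_{(L+2)h}$, so by Step 3 there are $O(h^{-1-n/2})$ of them. Once $h$ is a small multiple of $\eps$, any kept center yields an $\eps$-solution. Summing over the levels gives the claim.
\end{proof}

\section{Conclusion}\label{sec:concl}
Beyond the condition $\gG\gF>\frac14\norm{A-V}^2$, the cost of a mismatched fixed point depends on how many singular values of the rescaled mismatch are too large. A single one costs at most a logarithmic factor. For $\kappa$ of them, the exponent of $1/\eps$ lies between $\kappa/2$ and $\kappa$, up to additive constants, for every pair $(A,V)$ other than negative multiples. Both ends of this range occur. In particular, no proximal method extends the linear convergence guarantee to a constant below $\frac14$.

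Our bounds are worst-case statements for $\eps\to0$, and the hard functions $F^*$ are constructed for the purpose. They do not exclude fast methods for particular models. We have not proved a lower bound for $2\le\kappa\le8$, and the exact exponent of a given pair within the range \eqref{eq:main} remains open.

\begin{thebibliography}{99}
\bibitem{AGMSS} B.~Adsul, J.~Garg, R.~Mehta, M.~Sohoni, B.~von Stengel. Fast algorithms for rank-1 bimatrix games. \emph{Oper. Res.} 69 (2021).
\bibitem{BCCH} M.~Bernasconi, M.~Castiglioni, A.~Celli, A.~Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806.
\bibitem{CD} X.~Chen, X.~Deng. Matching algorithmic bounds for finding a Brouwer fixed point. \emph{J. ACM} 55 (2008).
\bibitem{CT} X.~Chen, S.-H.~Teng. Paths beyond local search: a nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088. Conference version in \emph{FOCS} 2007.
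\bibitem{CPR} E.~Chouzenoux, J.-C.~Pesquet, F.~Rold\'an. Solution of mismatched monotone+Lipschitz inclusion problems. arXiv:2310.06402.
\bibitem{DHHR} Y.~Dong, P.~C.~Hansen, M.~E.~Hochstenbach, N.~A.~B.~Riis. Fixing nonconvergence of algebraic iterative reconstruction with an unmatched backprojector. \emph{SIAM J. Sci. Comput.} 41 (2019).
\bibitem{HPV} M.~D.~Hirsch, C.~H.~Papadimitriou, S.~A.~Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity} 5 (1989).
\bibitem{KT} R.~Kannan, T.~Theobald. Games of fixed rank: a hierarchy of bimatrix games. \emph{Econom. Theory} 42 (2010).
\bibitem{LiSze} C.-K.~Li, N.-S.~Sze. Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations. \emph{Proc. Amer. Math. Soc.} 136 (2008).
\bibitem{LM} P.-L.~Lions, B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.} 16 (1979).
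\bibitem{LS} D.~A.~Lorenz, F.~Schneppe. Chambolle-Pock's primal-dual method with mismatched adjoint. arXiv:2201.04928.
\bibitem{MV} P.~Mattila, M.~Vuorinen. Linear approximation property, Minkowski dimension, and quasiconformal spheres. \emph{J. London Math. Soc.} 42 (1990).
\bibitem{MW} V.~Mehrmann, D.~Watkins. Structure-preserving methods for computing eigenpairs of large sparse skew-Hamiltonian/Hamiltonian pencils. \emph{SIAM J. Sci. Comput.} 22 (2001).
\bibitem{Me} R.~Mehta. Constant rank bimatrix games are PPAD-hard. arXiv:1402.3350.
\bibitem{NS} E.~Naldi, F.~Schneppe. The influence of an adjoint mismatch on the primal-dual Douglas-Rachford method. arXiv:2503.24141.
\bibitem{OV} D.~O'Connor, L.~Vandenberghe. Primal-dual decomposition by operator splitting and applications to image deblurring. \emph{SIAM J. Imaging Sci.} 7 (2014).
\bibitem{PR} J.-C.~Pesquet, F.~Rold\'an. Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz inclusions with applications to adjoint mismatch problems. arXiv:2608.22687.
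\bibitem{Ro} J.~B.~Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica} 33 (1965).
\bibitem{Wo} W.~M.~Wonham. On pole assignment in multi-input controllable linear systems. \emph{IEEE Trans. Automat. Control} 12 (1967).
\end{thebibliography}
\end{document}
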